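# VaR-BASED FORMULATION AND A GLOBAL APPROXIMATION SCHEME FOR AFFINE VARIATIONAL INEQUALITIES WITH ADDITIVE GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract.* The CVaR model of Ma and Huang for stochastic variational inequalities is a convex substitute for minimizing the value-at-risk (VaR) of the regularized gap function. We show that the VaR problem itself, although nonconvex, can be approximated globally. We assume that the mapping is affine, that its matrix is deterministic and satisfies the strong monotonicity condition of Ma and Huang, and that its constant term is Gaussian. For a confidence level $\alpha\geqslant 3/4$, a randomized algorithm finds a point whose VaR at level $\alpha-\varepsilon$ is at most $1+\varepsilon$ times the optimal VaR at level $\alpha$, plus a prescribed absolute tolerance. Given a projection oracle for the feasible set, its cost is $\exp(O(\log^{11}(1/\varepsilon)))$ times a polynomial in the dimension and the logarithm of a bound on the data. The factor $1+\varepsilon$ can be removed in quasi-polynomial time. For finitely supported noise, every constant-factor approximation is NP-hard. The scheme comes from a result on Gaussian chance constraints whose loss is jointly convex apart from one bilinear term. We also apply it to migration equilibrium.

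*Mathematics subject classification (2020):* 90C33, 90C15, 90C26, 68W25.

*Keywords and phrases:* Stochastic variational inequality, value-at-risk, regularized gap function, chance constraint, Ehrhard inequality, approximation scheme.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\Omega\to\mathbb R^n$ be a random mapping. The stochastic variational inequality problem (SVIP) asks for a point $x\in S$, chosen before $\omega$ is observed, such that
$$(y-x)^Tf(x,\omega)\geqslant0,\qquad\forall y\in S.\tag{1}$$
Usually no point satisfies (1) almost surely. The violation can be measured by Fukushima's regularized gap function [7],
$$g_a(x,\omega)=\max_{y\in S}\Big\{(x-y)^Tf(x,\omega)-\frac a2\|x-y\|^2\Big\},\qquad a>0.\tag{2}$$
On $S$ this function is nonnegative and vanishes exactly at the solutions of (1). One projection onto $S$ evaluates it. See [6] for the deterministic theory.

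In 2005, Chen and Fukushima [2] introduced expected residual minimization for complementarity problems. Luo and Lin [17] applied it to $g_a$ in 2009, and Agdeppa, Yamashita and Fukushima [1] found conditions that make it convex. Chen and Lin [3] then proposed minimizing the conditional value-at-risk (CVaR) of the D-gap function. In 2013, Ma and Huang [18] used the CVaR of $g_a$. They showed that this model is convex for affine mappings whose matrices satisfy $M(\omega)+M(\omega)^T\succeq aI$, with no upper bound on $M(\omega)$ and no further condition on $S$.

Behind the CVaR model stands the problem of satisfying (1) as accurately as possible with probability $\alpha$:
$$V_\alpha=\inf_{x\in S}VaR_\alpha(x),\qquad VaR_\alpha(x)=\min\{t:\ P[g_a(x,\omega)\leqslant t]\geqslant\alpha\}.\tag{3}$$
In [18], VaR is set aside as nonconvex and intractable. The substitution has a price: a CVaR solution can be arbitrarily bad for (3), even in one dimension (Example 2).

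We treat (3) directly for the class
$$f(x,\omega)=Mx+Q+B^T\xi(\omega),\qquad M+M^T\succeq aI,\qquad \xi\sim N(0,I_n).\tag{4}$$
Here $M$, $Q$ and $B$ are deterministic, and the covariance $B^TB$ is arbitrary. For $\alpha\geqslant2/3$ and tolerances $\varepsilon,\gamma$, our main result (Theorem 4) computes with high probability a point $x\in S$ with
$$VaR_{\alpha-\varepsilon}(x)\leqslant(1+\varepsilon)V_\alpha+\gamma .$$
The number of arithmetic operations and projections is quasi-polynomial in $1/\varepsilon$. It is polynomial, of fixed degree, in $n$ and in the logarithms of $1/\gamma$ and the data bounds. For $\alpha\geqslant3/4$, the factor $1+\varepsilon$ can be removed at a cost quasi-polynomial in $n/\varepsilon$. Some restriction on the distribution is needed, since on the full class of [18] even a constant-factor guarantee is NP-hard (Theorem 1).

The closest earlier results concern chance constraints. Such a constraint is convex if the loss is jointly convex in the decision and a log-concave noise (Prékopa [21]). It is also convex for a Gaussian bilinear loss and $\alpha\geqslant1/2$ (Kataoka [13]); Lubin, Bienstock and Vielma [16] extended this to convex functions of one bilinear form. The gap function for (4) is the *sum* of a loss of Prékopa's type and one of Kataoka's type, driven by the same noise. Convexity can then fail at any prescribed level $\alpha\in(1/2,1)$ (Example 1), so eventual convexity results such as [10, 14] cannot cover the class. Safe convex approximations [19] need not be nearly optimal, and the global VaR method of Pang and Leyffer [20] concerns finitely many scenarios and carries no polynomial bound. We know of no earlier approximation scheme for (3)–(4) in unbounded dimension.

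Our method rests on a dichotomy. Consider the direction from the current point to an unknown optimal point. Either the failure probability nearly satisfies Jensen's inequality in that direction, or the direction is correlated with a vector that we can sample. In the first case a convex proximal step approaches the optimum. In the second, a random jump does so, and only polylogarithmically many jumps are needed. The use of gradients of a Gaussian smoothing to find relevant directions comes from learning theory; see Diakonikolas et al. [4].

Section 2 studies the objective of (3). Section 3 proves the dichotomy, and Section 4 gives the algorithm. Section 5 treats migration equilibrium.

## 2. Properties of the VaR objective

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Under (4) we write $g_a(x,\xi)$ for the gap. The solution $x(\xi)$ of (1) is then unique and continuous in $\xi$, by strong monotonicity [6]. Put $\bar x=x(0)$.

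LEMMA 1. *Assume (4).*

*(i) The function $g_a(x,\xi)-\xi^TBx$ is jointly convex in $(x,\xi)$.*

*(ii) For $x\in S$ and $\alpha\geqslant2/3$,*
$$g_a(x,0)\geqslant\frac a8\|x-\bar x\|^2,\qquad VaR_\alpha(x)\geqslant\frac a8\|x-\bar x\|^2+\frac15\|B(x-\bar x)\|.$$

*Proof.* The function in (i) is the maximum over $y\in S$ of
$$(x-y)^T(Mx+Q)-\frac a2\|x-y\|^2-\xi^TBy.$$
Each of these functions is a convex quadratic in $x$, as in [18], plus a linear function of $\xi$.

For (ii), note that $(x-\bar x)^T(Mx+Q)\geqslant\frac a2\|x-\bar x\|^2$. Taking $y=(x+\bar x)/2$ in (2) gives
$$g_a(x,\xi)\geqslant\frac a8\|x-\bar x\|^2+\frac12\xi^TB(x-\bar x).$$
Both claims follow, since $\Phi^{-1}(2/3)>2/5$. $\square$

A small sacrifice in probability buys a relative gain in value.

LEMMA 2. *Assume (4). There is an absolute constant $c_0\in(0,1)$ such that, for $0<\varepsilon<\alpha<1$ and $\rho=c_0\varepsilon^2/\sqrt n$,*
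$$V_{\alpha-\varepsilon}\leqslant(1-\rho)V_\alpha .$$

*Proof.* Fix $x\in S$ and let $r=1/\varepsilon$. The variational inequality for the continuous mapping $\xi\mapsto B(x-x(\xi))$ on the ball $\|\xi\|\leqslant r$ has a solution $\xi_0$. Put $x_0=x(\xi_0)$. The set
$$A=\{\xi:\ (\xi-\xi_0)^TB(x-x_0)\geqslant0\}$$
contains that ball and is a half-space or the whole space. Hence $P[\xi\notin A]\leqslant\Phi(-r)\leqslant\varepsilon/2$.

Let $x_\rho=(1-\rho)x+\rho x_0$ and $\xi_\rho=(1-\rho)\xi+\rho\xi_0$. Since $g_a(x_0,\xi_0)=0$, Lemma 1(i) gives
$$g_a(x_\rho,\xi_\rho)\leqslant(1-\rho)g_a(x,\xi)-\rho(1-\rho)(\xi-\xi_0)^TB(x-x_0).$$
Thus $g_a(x_\rho,\xi_\rho)\leqslant(1-\rho)VaR_\alpha(x)$ with probability at least $\alpha-\varepsilon/2$.

The relative entropy of the law of $\xi_\rho$ with respect to that of $\xi$ is $O(\rho^2(n+r^2))$. By Pinsker's inequality, the two laws are within total variation $\varepsilon/2$ if $c_0$ is small. Therefore $VaR_{\alpha-\varepsilon}(x_\rho)\leqslant(1-\rho)VaR_\alpha(x)$. $\square$

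EXAMPLE 1. For any $\alpha\in(1/2,1)$, the function $VaR_\alpha$ need not be quasiconvex. Let $r=\Phi^{-1}(\alpha)$, let $\xi$ be a scalar standard normal variable, and take
$$S=\operatorname{conv}\{(\pm1,0,1),\ \pm(1,1,0)\},\qquad f(x,\xi)=ax+(rx_2+\xi,\,-rx_1,\,r)^T.$$
For $x=(\lambda,0,1)$ with $|\lambda|\leqslant1$, inspection of the four vertices gives
$$g_a(x,\xi)=\lambda\xi+|\xi-r\lambda|+r+O(a),$$
uniformly in $\xi$. As $a\downarrow0$, the VaR tends to $2r$ at $\lambda=\pm1$. At $\lambda=0$ it tends to $r+\Phi^{-1}(\frac{1+\alpha}2)>2r$.

EXAMPLE 2. Let $S=\mathbb R_+$, $a=1$ and $f(x,\xi)=K(x+r+\xi)$, where $K\geqslant1$ and $\Phi(r)\geqslant\alpha>1/2$. The point $0$ solves (1) with probability $\Phi(r)$, so $V_\alpha=0$. We have
$$\tfrac12[-f]_+^2\leqslant g_1\leqslant\tfrac12[-f]_+^2+x[f]_+,\qquad Eg_1\leqslant CVaR_\alpha\leqslant(1-\alpha)^{-1}Eg_1 .$$
The function $E[-x-r-\xi]_+^2$ is positive and decreases to zero. It follows that the CVaR minimizers $x_K$ tend to infinity with $K$. Taking $y=0$ in (2) gives $g_1(x_K,\xi)\geqslant Kx_K^2/2$ whenever $\xi\geqslant-r$. So even the median gap at the CVaR solution tends to infinity.

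The convexity condition of [18] does not by itself make (3) approximable.

THEOREM 1. *Fix $\beta\in(0,1/2)$ and an integer $C\geqslant1$. Consider affine SVIPs with finitely many equally likely scenarios, $a=1$ and $M(\omega)+M(\omega)^T=2I$, where $S$ is a product of lines, half-lines and points. Given such a problem and $t>0$, it is NP-hard to distinguish between the following cases:*

*(a) $VaR_{1-\beta}(x)\leqslant t$ for some $x\in S$;*

*(b) $VaR_\beta(x)>Ct$ for every $x\in S$.*

*This holds when only the constant term is random, and also when only the matrix is random.*

*Proof.* Guruswami and Raghavendra [9] proved that, for a system of linear equations with integer coefficients, it is NP-hard to distinguish two cases: a fraction $1-\beta$ of the equations can be satisfied, or every real vector satisfies a fraction less than $\beta$.

Take such a system of $N$ equations in $l$ variables, each equation having a nonzero coefficient. By Cramer's rule we can compute an integer $U$ of polynomial length with two properties. Every consistent subsystem has a solution of norm at most $U$, and every subsystem that can be satisfied within error $1/U$ is consistent.

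Write the system as $2N$ inequalities $Ax\geqslant d$. Let $\omega$ be a uniformly chosen equation. Put $t=U^2/2$, $K=4CU^2$, $S=\mathbb R^l\times\mathbb R_+^{2N}$ and
$$f((x,z),\omega)=\big(x-KA^Tz,\ \ z+K(Ax-d)+q_\omega\big).$$
The vector $q_\omega$ is zero in the two rows belonging to $\omega$. Its other entries equal an integer exceeding $K(\|A\|U+\|d\|)$.

If $\|x\|\leqslant U$ and $x$ satisfies equation $\omega$, then the second block of $f((x,0),\omega)$ is nonnegative and $g_1((x,0),\omega)=\|x\|^2/2\leqslant t$. So the first case gives (a).

Conversely, suppose that $g_1((x,z),\omega)\leqslant Ct$. Choose a solution $x^\omega$ of equation $\omega$ with $\|x^\omega\|\leqslant U$, and put $\Delta=(x-x^\omega,z)$. Testing (2) at $(x^\omega,0)$ gives
$$Ct\geqslant\tfrac12\|\Delta\|^2-U\|\Delta\|,$$
so $\|z\|\leqslant(2+\sqrt C)U$. Testing (2) by increasing one coordinate of $z$ shows that each entry of the second block of $f$ is at least $-\sqrt C\,U$. Hence $x$ satisfies equation $\omega$ within error $4CU/K=1/U$. All such equations form a consistent subsystem, so the second case gives (b).

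For the last assertion, append a coordinate fixed at $1$. Use the matrix $\begin{pmatrix}M&Q(\omega)\\-Q(\omega)^T&1\end{pmatrix}$ and a zero constant term. The gap function is unchanged. $\square$

## 3. Convexity along invisible directions

We now consider a general loss
$$Z(x,\xi)=\psi(x,\xi)+b(x)^T\xi,\qquad x\in X,\quad\xi\sim N(0,I_m),\tag{5}$$
where $X\subset\mathbb R^n$ is compact and convex, $\psi$ is continuous and jointly convex, and $b$ is affine.

Until the end of the proof of Theorem 3, we take $\varepsilon$ smaller than a suitable absolute constant. All constants in $O(\cdot)$ are absolute. Set
$$R=6\sqrt{\log(1/\varepsilon)},\quad\theta=e^{-R^2/2}=\varepsilon^{18},\quad\delta=R^{-9},\quad\sigma=\varepsilon^2,\quad s=\varepsilon^8 .$$
We use the standard bounds $\varphi(r)/(1+r)\leqslant\Phi(-r)\leqslant\frac12e^{-r^2/2}$ for $r\geqslant0$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$ and let $W=X\times\mathbb B$. For $w=(x,v)\in W$ and a threshold $u$, define
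$$\Lambda(w,\xi)=\psi(x,\xi)+R\|b(x)-v\|+v^T\xi,$$
$$h_{w,u}(\xi)=\Phi\Big(\frac{\Lambda(w,\xi)-u}\sigma\Big),\qquad k_{w,u}(\xi)=\varphi\Big(\frac{\Lambda(w,\xi)-u}\sigma\Big),\qquad p(w,u)=E\,h_{w,u}(\xi).$$
Thus $p(w,u)=P[\Lambda(w,\xi)+\sigma\eta>u]$, where $\eta$ is an independent standard normal variable.

Ehrhard's inequality [5] states that, for nonempty convex sets $A_0,A_1$, standard Gaussian measure $\mathcal G$ and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\mathcal G((1-\lambda)A_0+\lambda A_1)\big)\geqslant(1-\lambda)\Phi^{-1}(\mathcal G(A_0))+\lambda\Phi^{-1}(\mathcal G(A_1)).$$

LEMMA 3. *Let $\chi(z,\xi')$ be finite and jointly convex, let $\xi'$ be a standard Gaussian vector, and put $F(z)=E\,\Phi(\chi(z,\xi'))$.*

*(i) The set $\{F\leqslant1/2\}$ is convex, and $F$ is convex on it.*

*(ii) Suppose that $z$ ranges over $\mathbb R$, and let $p=EF(Y)$ with $Y\sim N(0,1)$. If $p\leqslant1/2$, then $F(0)\leqslant p$. If $p\leqslant2/5$, then $F(y)\leqslant p+2y^2$ for $|y|\leqslant1/4$.*

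*Proof.* The number $1-F(z)$ is the Gaussian measure of the epigraph of $\chi(z,\cdot)$. By Ehrhard's inequality, $\Phi^{-1}\circ F$ is convex. This gives (i), because $\Phi$ is increasing and convex on $(-\infty,0]$.

For (ii), write $p=\Phi(-r)$ and let $|y|\leqslant r$. Let $z\mapsto c+\beta z$ support $\Phi^{-1}\circ F$ at $y$. Then $p\geqslant E\Phi(c+\beta Y)=\Phi(c/\sqrt{1+\beta^2})$. By the Cauchy–Schwarz inequality,
$$\Phi^{-1}(F(y))=c+\beta y\leqslant-r\sqrt{1+\beta^2}+\beta y\leqslant-\sqrt{r^2-y^2}.$$
Taking $y=0$ proves the first claim. If $p\leqslant2/5$, then $r>1/4$ and $F(y)\leqslant p+\varphi(0)y^2/r\leqslant p+2y^2$. $\square$

DEFINITION 1. For a measurable function $h:\mathbb R^m\to[0,1]$, put
$$d_h(\zeta)=E_\xi\Big[\xi\,h\Big(\frac{\zeta+\xi}{\sqrt2}\Big)\Big].$$
A unit vector $e$ is *visible to $h$* if, for $\zeta\sim N(0,I_m)$,
$$P\big[\,|e^Td_h(\zeta)|\geqslant\delta\|d_h(\zeta)\|+\theta\,\big]\geqslant\theta^{38}.\tag{6}$$
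Otherwise it is *invisible to $h$*.

LEMMA 4. *Let $e$ be invisible to $h$, and put $\mu(r)=E\,h(\xi+re)$. Then, for $|r|\leqslant3R$,*
$$|\mu(r)-\mu(0)|\leqslant7R^{-8},\qquad\mu(r)\leqslant2\mu(0)+30R\theta,\qquad|\mu'(0)|\leqslant2R^{-8}\mu(0)+5\theta.$$

*Proof.* Let $\bar h(\zeta)=E_\xi\,h((\zeta+\xi)/\sqrt2)$. Then $\nabla\bar h=d_h$ and $\mu(r)=E\,\bar h(\zeta+\sqrt2re)$, so
$$\mu'(r)=\sqrt2\,E\big[e^Td_h(\zeta+\sqrt2re)\big].$$
For a unit vector $e'$, split the expectation defining $e'^Td_h$ according to whether $e'^T\xi$ exceeds $R$. This gives $\|d_h\|\leqslant R\bar h+\theta$. Also $\|d_h\|\leqslant1$.

Let $A$ be the set of $\zeta$ appearing in (6). By a change of measure and the Cauchy–Schwarz inequality, for $|r|\leqslant3R$,
$$P[\zeta+\sqrt2re\in A]\leqslant P[\zeta\in A]^{1/2}e^{r^2}\leqslant\theta^{19}\theta^{-18}=\theta.$$
Consequently
$$|\mu'(r)|\leqslant2\delta\min\{1,R\mu(r)\}+5\theta .$$
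The three claims follow by integration, by Gronwall's inequality, and by setting $r=0$, respectively. $\square$

The next theorem is the core of the paper. Its visibility hypothesis involves only the functions at $w_0$, which an algorithm can evaluate.

THEOREM 2. *Let $w_i=(x_i,v_i)\in W$ and $p_i=p(w_i,u)\leqslant2/5$ for $i=0,1$. Write $v_1-v_0=De$ with $D>0$ and $\|e\|=1$. If $e$ is invisible to both $h_{w_0,u}$ and $k_{w_0,u}$, then*
$$p\big((1-s)w_0+sw_1,u\big)\leqslant(1-s)p_0+sp_1+s\varepsilon^2 .$$

*Proof.* Write $\xi=Ye+\xi'$, where $Y\sim N(0,1)$ and $\xi'$ is an independent standard Gaussian vector in $e^\perp$. With $w_\lambda=(1-\lambda)w_0+\lambda w_1$, define
$$F(\lambda,y,\tau)=E_{\xi'}\,\Phi\Big(\frac{\Lambda(w_\lambda,ye+\xi')-\lambda Dy+\tau-u}{\sigma}\Big).$$
Subtracting $\lambda Dy$ removes the bilinear term. The numerator is therefore jointly convex in $(\lambda,y,\tau,\xi')$, and Lemma 3 applies. Put
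$$F_0(y)=F(0,y,0),\qquad F_1(y)=F(1,y,Dy),\qquad G(y)=D\,\partial_\tau F(0,y,0).$$
Then $EF_i(Y)=p_i$ and $G(y)=(D/\sigma)E\,k_{w_0,u}(ye+\xi')$. Since $D\leqslant2$, we have $0\leqslant G\leqslant1/\sigma$.

We must show that $E\,\mathcal E(Y)\leqslant s\varepsilon^2$, where
$$\mathcal E(y)=F(s,y,sDy)-(1-s)F_0(y)-sF_1(y).$$
As $\mathcal E\leqslant1$ and $P[|Y|>R]\leqslant\theta$, it suffices to prove
$$\mathcal I:=s^{-1}E\big[\mathcal E(Y)\mathbf 1_{|Y|\leqslant R}\big]\leqslant O(\varepsilon^3).\tag{7}$$

*Step 1: consequences of invisibility.* Put $\kappa=EG(Y)$. Lemma 4 for $k_{w_0,u}$ gives
$$E[YG(Y)]\leqslant2R^{-8}\kappa+O(\theta/\sigma),\qquad EG(Y+r)\leqslant2\kappa+O(R\theta/\sigma)\quad(|r|\leqslant R).\tag{8}$$
Lemma 3(ii) and Lemma 4 for $h_{w_0,u}$ give
$$F_0(r)\leqslant EF_0(r+Y)\leqslant p_0+7R^{-8}<1/2\qquad(|r|\leqslant3R).$$
So $U=p_0+7R^{-8}-F_0$ is nonnegative and concave on $[-3R,3R]$. This implies $U\geqslant U(0)/2$ on $[-1,1]$ and $U\leqslant2U(0)$ on $[-3R,3R]$. Since $EU(Y)=7R^{-8}$ and $U\geqslant-1$ everywhere, we obtain $U(0)=O(R^{-8})$.

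Thus $F_0$ is convex on $[-3R,3R]$ with oscillation $O(R^{-8})$. In particular, it is $O(R^{-9})$-Lipschitz on $[-2R,2R]$.

*Step 2: pointwise bounds.* Let $|y|\leqslant R$. Lemma 3(i) gives
$$\mathcal E(y)\leqslant0\qquad\text{if }F_1(y)\leqslant1/2.\tag{9}$$
More generally, take any $y_1\in[-R,R]$ with $F_1(y_1)\leqslant1/2$, and put $y_0=(y-sy_1)/(1-s)$. Then
$$(s,y,sDy)=(1-s)\big(0,y_0,sD(y_0-y_1)\big)+s\,(1,y_1,Dy_1).$$
Since $|\partial_\tau^2F|\leqslant\sigma^{-2}$,
$$F\big(0,y_0,sD(y_0-y_1)\big)=F_0(y_0)+s(y_0-y_1)G(y_0)+O(s^2R^2/\sigma^2),$$
and this is less than $1/2$. Also $|y_0-y|\leqslant4sR$, so $F_0(y_0)\leqslant F_0(y)+O(sR^{-8})$. Lemma 3(i) now yields
$$s^{-1}\mathcal E(y)\leqslant F_1(y_1)-F_1(y)+(y_0-y_1)G(y_0)+O(R^{-8}).\tag{10}$$
We shall use constant values $y_1\in[0,1]$. For these, the density $\tilde\varphi$ of $(Y-sy_1)/(1-s)$ satisfies
$$\int(1+|y|)\,|\tilde\varphi(y)-\varphi(y)|\,dy=O(s).\tag{11}$$

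*Step 3: the case $\kappa\geqslant R^{-3}$.* Take $y_1=R^{-4}$. By Lemma 3(ii), $F_1(y_1)\leqslant p_1+2R^{-8}<1/2$. Integrate (10) over $|Y|\leqslant R$. By (11), replacing $y_0$ by $y$ and removing the truncation costs $O((s+\theta)/\sigma)$. Using (8), we get
$$\mathcal I\leqslant E[(Y-R^{-4})G(Y)]+O(R^{-8})\leqslant-(R^{-4}-2R^{-8})\kappa+O(R^{-8})<0 .$$

*Step 4: the case $\kappa<R^{-3}$.* By Lemma 3, $F_1(0)\leqslant2/5$, and
$$\{y\in[-R,R]:F_1(y)\leqslant1/2\}=[-r',r]$$
for some $r,r'\geqslant0$. On this interval use (9). Outside it use (10) with $y_1=0$, noting that $F_1(0)-F_1(y)\leqslant-1/10$. On $[-R,-r')$ this gives $\mathcal E\leqslant0$, because $y_0G(y_0)\leqslant0$. On $(r,R]$ it gives
$$s^{-1}\mathcal E(y)\leqslant-\tfrac1{20}+2R\,G(y_0),\qquad y_0>r.$$
By (11),
$$\mathcal I\leqslant-\tfrac1{20}\Phi(-r)+2R\,E[G(Y)\mathbf 1_{Y>r}]+O(\varepsilon^5).$$
Since $\mathbf 1_{y>r}\leqslant e^{ry-r^2}$, the last expectation is at most $e^{-r^2/2}EG(Y+r)$. Hence (8) gives
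$$\mathcal I\leqslant e^{-r^2/2}\Big(4R^{-2}-\frac1{20\sqrt{2\pi}\,(1+R)}\Big)+O(\varepsilon^5).$$
The bracket is negative for small $\varepsilon$. So (7) holds in both cases. $\square$

## 4. Approximation of global solutions

We count real arithmetic operations, evaluations of elementary functions and of $\Phi$, uniform and normal random draws, and oracle calls.

For (5), we assume that $\psi$ and $b$ can be evaluated, and that $X$ is given by its affine hull, a membership oracle and a point $x^\circ$. A number $\Gamma\geqslant2$ is known such that:

- $X$ has diameter at most $\Gamma$ and contains the ball of radius $1/\Gamma$ about $x^\circ$ in its affine hull;
- $\|b(x)\|\leqslant\Gamma$ and $|\psi(x,\xi)|\leqslant\Gamma(1+\|\xi\|^2)$ on $X\times\mathbb R^m$.

We use Prékopa's theorem [21] that marginals of log-concave functions are log-concave. We also use the following standard result on log-concave sampling.

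LEMMA 5. (see [15], with a starting point from the ellipsoid method [8]) *Let $C\subset\mathbb R^d$ be a convex body of diameter at most $\Gamma$ that contains a given ball of radius $1/\Gamma$. Let $V:C\to[-\Gamma,\Gamma]$ be convex. Given membership and evaluation oracles, one can sample from the density proportional to $e^{-V}$, within total variation $q$, in time polynomial in $d$, $\log\Gamma$ and $1/q$.*

Let $\ell(z)=-\log\Phi(-z)$ for $z\leqslant R$, and continue $\ell$ along its tangent for $z>R$. This function is nonnegative and convex, with $0\leqslant\ell'\leqslant2R$. For $c\in\mathbb B$ and $L=\varepsilon^{-6}$, put
$$J(w,u)=-\log E\exp\Big(-\ell\Big(\frac{\Lambda(w,\xi)-u}\sigma\Big)\Big),\qquad H_{c,u}(w)=J(w,u)+L\|v-c\|^2 .$$
Then $J\geqslant0$, the function $J$ is $(2R/\sigma)$-Lipschitz in $u$, and
$$1-p(w,u)\leqslant e^{-J(w,u)}\leqslant1-p(w,u)+\theta.\tag{12}$$

The next proof combines annealing [12] with the replication of latent variables [11].

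LEMMA 6. *The function $H_{c,u}$ is convex on $W$. For $0\leqslant u\leqslant5R$, it can be minimized within error $\varepsilon^{10}$, with probability at least $1-\theta$, in time polynomial in $n$, $m$, $\log\Gamma$ and $1/\varepsilon$.*

*Proof.* Let
$$\Psi(w,\xi)=\ell\big((\Lambda(w,\xi)-u)/\sigma\big)+\tfrac12\|\xi\|^2+L\|v-c\|^2.$$
The function $z\mapsto\ell((z-u)/\sigma)$ is a supremum of affine functions with slopes $\beta\in[0,2R/\sigma]$. Each such slope satisfies $\beta^2\leqslant2L$, so $\beta v^T\xi+\frac12\|\xi\|^2+L\|v-c\|^2$ is convex. Thus $\Psi$ is jointly convex, and Prékopa's theorem shows that $H=H_{c,u}$ is convex.

Draw $(w,\xi_1,\dots,\xi_l)$ from the density proportional to $\exp(-\sum_i\Psi(w,\xi_i))$. Then $w$ has density proportional to $e^{-lH}$. Contracting $W$ by the factor $1/2$ toward a minimizer gives
$$\int_We^{-l(H-\min H)}\geqslant2^{-n-m}\int_We^{-l(H-\min H)/2}.$$
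By Markov's inequality,
$$P[H(w)>\min H+\varepsilon^{10}]\leqslant2^{n+m}e^{-l\varepsilon^{10}/2}.$$
A polynomial value of $l$ makes this at most $\theta/3$.

Finally, $\frac12\|\xi\|^2\leqslant\Psi\leqslant\Gamma'(1+\|\xi\|^2)$, with $\Gamma'$ polynomial in $\Gamma$ and $1/\varepsilon$. Hence
$$P[\|\xi_i\|>r\mid w]\leqslant(4\Gamma')^{m/2}e^{\Gamma'-r^2/4}.$$
Restricting every $\xi_i$ to a ball of radius polynomial in $n,m,\Gamma,1/\varepsilon$ therefore changes the law by at most $\theta/3$. Apply Lemma 5 to the restricted density with $q=\theta/3$. $\square$

THEOREM 3. *For the loss (5), under the above assumptions, suppose that some unknown $x^*\in X$ satisfies*
$$\|b(x^*)\|\leqslant1,\qquad p^*:=P[Z(x^*,\xi)>0]\leqslant1/3.$$
*Given $\varepsilon,q\in(0,1/2)$, a randomized algorithm finds, with probability at least $1-q$, a point $x\in X$ such that*
$$P[Z(x,\xi)>\varepsilon]\leqslant p^*+\varepsilon.$$
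*Its running time is $\exp(O(\log^{11}(1/\varepsilon)))\cdot\operatorname{poly}(n,m,\log\Gamma,\log(1/q))$, whether or not $x^*$ exists.*

*Proof.* Decreasing $\varepsilon$ strengthens the conclusion, so we may assume that it is small. Put $N=\lceil2\varepsilon^{-8}\rceil$ and $u_j=\varepsilon/2+j\varepsilon^3$ for $0\leqslant j\leqslant\lceil4R\varepsilon^{-3}\rceil$. The algorithm uses two operations.

*Proximal step at $c\in\mathbb B$.* For each $j$, compute an $\varepsilon^{10}$-minimizer $w^j$ of $H_{c,u_j}$, and estimate $\exp(-H_{c,u_j}(w^j))$ within $0.01$ by Monte Carlo sampling. Return the first pair $(w^j,u_j)$ whose estimate is at least $0.63$, or the last pair if there is none. By Lemma 6 and Hoeffding's inequality, all these tolerances can be met in polynomial time with probability at least $1-1/N$. In that event we call the step *accurate*.

*Jump from $(w,u)$, where $w=(x,v)$.* Choose $h\in\{h_{w,u},k_{w,u}\}$ uniformly, and draw $\zeta\sim N(0,I_m)$. Estimate $d_h(\zeta)$ by the average $\hat d$ of $\lceil8m\theta^{-2}\rceil$ samples. Draw $\tau$ uniformly from $[-2,2]$. Return the projection of $v+\tau\hat d/\|\hat d\|$ onto $\mathbb B$, or return $v$ if $\hat d=0$.

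A *run* starts at $c=0$ and has $N$ iterations. Each iteration performs a proximal step, obtains $((x,v),u)$ and records $x$. With probability $1/N$ it replaces $c$ by the result of a jump. Otherwise it replaces $c$ by $v$.

*Step 1: comparison with the original loss.* Put $v^*=b(x^*)$ and $J^*=-\log(1-p^*-\theta)$. We have
$$\Lambda(w,\xi)=Z(x,\xi)+R\|v-b(x)\|+(v-b(x))^T\xi.$$
Gaussian tail bounds for the last term and for $\sigma\eta$ give
$$P[Z(x,\xi)>u+R\sigma]\leqslant p(w,u)+\theta,\tag{13}$$
and, together with (12),
$$p((x^*,c),u)\leqslant p^*+\theta,\quad J((x^*,c),u)\leqslant J^*\qquad\text{if }u\geqslant R\sigma+2R\|c-v^*\|.\tag{14}$$

Call an accurate step *successful* if it returns $u=u_0$ and $H_{c,u}(w)\leqslant J^*+\varepsilon/3$. By (12) and (13), the recorded point then satisfies
$$P[Z(x,\xi)>\varepsilon]\leqslant p^*+\varepsilon/2.\tag{15}$$
By (14), every accurate step with $\|c-v^*\|\leqslant2\varepsilon^2$ is successful.

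*Step 2: an accurate but unsuccessful step.* Suppose that such a step returns $w=(x,v)$ and $u=u_j$. Write $H=H_{c,u}$ and $v^*-v=De$ with $D\geqslant0$ and $\|e\|=1$.

By (14), the last index passes the test. Hence the returned index passes it, and $e^{-H(w)}\geqslant0.62$. It follows that
$$p(w,u)\leqslant2/5,\qquad\|v-c\|\leqslant\varepsilon^3,\qquad\varepsilon^2<D\leqslant(1+\varepsilon)\|c-v^*\|.\tag{16}$$
Moreover,
$$H(w)>J^*+\varepsilon/3.\tag{17}$$
For $j=0$ this holds by definition. For $j>0$ the preceding index was rejected, so $H(w)\geqslant-\log0.64-\varepsilon^{10}-2R\varepsilon$. This gives (17), since $J^*\leqslant-\log(2/3-\theta)$.

*Step 3: progress if $e$ is invisible to both $h_{w,u}$ and $k_{w,u}$.* Put $w_s=(1-s)w+s(x^*,v^*)$. Theorem 2 applies by (14) and (16). With (12), it gives
$$e^{-J(w_s,u)}\geqslant(1-s)e^{-J(w,u)}+se^{-J^*}-2s\varepsilon^2.$$
Both exponentials on the right exceed $0.6$, so
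$$J(w_s,u)\leqslant(1-s)J(w,u)+sJ^*+O(s\varepsilon^2).$$
Expanding the quadratic term and using the near optimality of $w$, we obtain
$$H(w)-\varepsilon^{10}\leqslant H(w_s)\leqslant(1-s)H(w)+s\big[J^*+L\|c-v^*\|^2-L(1-s)D^2+O(\varepsilon^2)\big].$$
Since $\varepsilon^{10}/s=Ls=\varepsilon^2$, inequality (17) implies $L(\|c-v^*\|^2-D^2)\geqslant\varepsilon/4$. In particular,
$$\|v-v^*\|^2\leqslant\|c-v^*\|^2-\varepsilon^8.\tag{18}$$

*Step 4: progress if $e$ is visible to one of them.* With probability at least $\theta^{38}/2$, a jump chooses $h$ and $\zeta$ for which the event in (6) holds. By Chebyshev's inequality, $\|\hat d-d_h(\zeta)\|\leqslant\theta/2$ with conditional probability at least $1/2$. In that event $\hat d\neq0$ and $|e^T\hat d|\geqslant\delta\|\hat d\|$.

Put $\tau^*=De^T\hat d/\|\hat d\|$, so that $\delta D\leqslant|\tau^*|\leqslant2$. With probability at least $\delta\varepsilon^2/8$, the number $\tau$ lies between $\tau^*/2$ and $\tau^*$. By (16), the result $c^+$ of the jump then satisfies
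$$\|c^+-v^*\|^2\leqslant\big(1-\tfrac34\delta^2\big)D^2\leqslant\big(1-\tfrac12\delta^2\big)\|c-v^*\|^2.\tag{19}$$
Altogether, a jump achieves (19) with probability at least $\theta^{39}$.

*Step 5: the probability of success.* Call an iteration *favorable* if its proximal step is accurate and one of the following holds:

- the step is successful;
- we are in the case of Step 3 and no jump is made;
- we are in the case of Step 4 and a jump achieves (19).

Initially $\|c-v^*\|\leqslant1$. In a sequence of favorable iterations, (18) can therefore occur at most $\varepsilon^{-8}$ times. By Step 1, (19) can occur at most
$$\nu=\lceil8\delta^{-2}\log(1/\varepsilon)\rceil=O(\log^{10}(1/\varepsilon))$$
times before a success. So every such sequence reaches a success within $N$ iterations.

Conditionally on the past, a step is accurate with probability at least $1-1/N$. If it is accurate and unsuccessful, the required move has probability $1-1/N$ in Step 3 and at least $\theta^{39}/N$ in Step 4. By induction on the remaining numbers of iterations and jumps, a run succeeds with probability at least
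$$(1-1/N)^{2N}(\theta^{39}/N)^\nu=\exp(-O(\log^{11}(1/\varepsilon))).$$

Repeat the run independently often enough that some recorded point satisfies (15) with probability at least $1-q/2$. Using fresh samples, estimate $P[Z(x,\xi)>\varepsilon]$ within $\varepsilon/4$ at all recorded points, with total error probability $q/2$. Return the point with the smallest estimate. $\square$

We return to (3). The set $S$, which may be unbounded, is given by its affine hull, a projection oracle and a point $x^\circ$ in its relative interior. Let $\gamma\in(0,1)$. We are given $\Gamma\geqslant2$ that bounds $\|M\|$, $\|Q\|$, $\|B\|$, $\|x^\circ\|$, $1/a$ and $1/\gamma$, and such that $S$ contains the relative ball of radius $1/\Gamma$ about $x^\circ$.

THEOREM 4. *Assume (4), and let $0<\varepsilon\leqslant1/6$. There are randomized algorithms that do the following with probability at least $0.99$.*

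*(i) For $\alpha\in[2/3,1)$, find $x\in S$ with*
$$VaR_{\alpha-\varepsilon}(x)\leqslant(1+\varepsilon)V_\alpha+\gamma$$
*in time $\exp(O(\log^{11}(1/\varepsilon)))\cdot\operatorname{poly}(n,\log\Gamma)$.*

*(ii) For $\alpha\in[3/4,1)$, find $x\in S$ with*
$$VaR_{\alpha-\varepsilon}(x)\leqslant V_\alpha+\gamma$$
*in time $\exp(O(\log^{11}(n/\varepsilon)))\cdot\operatorname{poly}(\log\Gamma)$.*

*Proof.* (i) Replacing $(\alpha,\varepsilon)$ by $(\min\{\alpha,1-\varepsilon/2\},\varepsilon/2)$, we may assume $1-\alpha\geqslant\varepsilon$. Since $0\leqslant g_a\leqslant\|f\|^2/(2a)$ on $S$, Markov's inequality shows that
$$\bar t=1+\frac{\|Mx^\circ+Q\|^2+n\|B\|^2}{a\varepsilon}$$
exceeds both $V_\alpha$ and $g_a(x^\circ,0)$. By Lemma 1(ii), the set
$$X=\big\{x\in S:\ \|x-x^\circ\|\leqslant1+7\sqrt{\bar t/a}\,\big\}$$
contains $\bar x$ and every $x\in S$ with $VaR_\alpha(x)\leqslant2\bar t$.

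Minimize the convex function $g_a(\cdot,0)$ over $X$ by the ellipsoid method [8]. By Lemma 1(ii), this gives in polynomial time a point $\hat x$ with $\|B(\hat x-\bar x)\|\leqslant\gamma/2$.

Put $\varepsilon'=\varepsilon/3$. For each $t_i=\frac\gamma2(1+\varepsilon')^i\leqslant2\bar t$, $i\geqslant0$, run the algorithm of Theorem 3 with accuracy $\varepsilon'/6$ on
$$Z(x,\xi)=\frac{g_a(x,\xi)-t_i}{6t_i},\qquad b(x)=\frac{B(x-\hat x)}{6t_i}.$$
By Lemma 1(i), this loss has the form (5). Its size bound is polynomial in $n$, $\Gamma$ and $1/\varepsilon$.

If $t_i>V_\alpha$, choose $x^*$ with $VaR_\alpha(x^*)\leqslant t_i$. Then $x^*\in X$ and $p^*\leqslant1-\alpha\leqslant1/3$, and Lemma 1(ii) gives $\|b(x^*)\|\leqslant1$. So the output $x^i$ satisfies
$$P[g_a(x^i,\xi)\leqslant(1+\varepsilon')t_i]\geqslant\alpha-\varepsilon'.$$

Estimate this probability within $\varepsilon'$ for every $i$, and return the first $x^i$ whose estimate is at least $\alpha-2\varepsilon'$. The first index with $t_i>V_\alpha$ passes this test. Therefore the returned point satisfies
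$$VaR_{\alpha-\varepsilon}(x^i)\leqslant(1+\varepsilon')t_i\leqslant\max\{(1+\varepsilon)V_\alpha,\gamma\}.$$
There are $O(\varepsilon^{-1}\log(n\Gamma/\varepsilon))$ indices, so the total error probability can be kept below $0.01$ within the stated time.

(ii) Let $\rho=c_0\varepsilon^2/(4\sqrt n)$. Apply (i) at level $\alpha-\varepsilon/2\geqslant2/3$ with accuracy $\rho$. By Lemma 2, the output satisfies
$$VaR_{\alpha-\varepsilon}(x)\leqslant(1+\rho)V_{\alpha-\varepsilon/2}+\gamma\leqslant(1-\rho^2)V_\alpha+\gamma.\qquad\square$$

REMARK 1. The convexity theorem in [18] needs no upper bound on $M$ and no special form of $S$. Theorem 4 keeps these features, in that $S$ is general and conditioning enters only through $\log\Gamma$. It is a complexity result, and its constants are too large for direct numerical use. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial.

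## 5. An application

Consider the migration model of [18, Section 4]. Let $x_i^k$ be the population of class $k$ at location $i$, and let $n$ be the number of class–location pairs. Each class has a fixed positive size, so $S$ is a product of simplices. Suppose that the vector of utilities is
$$U(x,\xi)=-(Mx+Q+B^T\xi),\qquad\xi\sim N(0,I_n).$$
The matrix $M$ describes congestion and need not be symmetric. The shocks may be correlated across classes and locations.

A natural loss here is the total regret of the population,
$$g_0(x,\xi)=\sum_{i,k}x_i^k\Big(\max_jU_j^k(x,\xi)-U_i^k(x,\xi)\Big).$$
This is (2) with $f=-U$ and $a=0$. Since $S$ is bounded, strong monotonicity can be dropped.

COROLLARY 1. *In this model, suppose that $M+M^T\succeq0$. Let $\Gamma\geqslant2$ bound $\|M\|$, $\|Q\|$, $\|B\|$, $1/\gamma$, the class sizes and their reciprocals. Then Theorem 4(i) holds for the VaR of the total regret $g_0$.*

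*Proof.* Lemma 1(i) remains valid for $a=0$. Take $X=S$. The bound $g_0\leqslant\operatorname{diam}(S)\|f\|$ and Markov's inequality give an upper bound $\bar t>V_\alpha$ that is polynomial in $n$, $\Gamma$ and $1/\varepsilon$.

The convex function $g_0(\cdot,0)$ has minimum zero on $S$, so we can compute $\hat x\in S$ with $g_0(\hat x,0)\leqslant\gamma/2$. Taking $y=\hat x$ in (2) and using monotonicity gives
$$g_0(x,\xi)\geqslant(x-\hat x)^T(M\hat x+Q)+\xi^TB(x-\hat x)\geqslant-\gamma/2+\xi^TB(x-\hat x).$$
Hence, for $t\geqslant\gamma/2$, the inequality $VaR_\alpha(x)\leqslant t$ implies $\|B(x-\hat x)\|\leqslant5t$. The rest of the proof of Theorem 4(i) applies unchanged. $\square$
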